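# A Sharp Feedback Gain Threshold for the Convergence of Nash Equilibria in Linear Quadratic Graphon Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear quadratic graphon field game (LQ-GFG), each of the $N$ nodes of a weighted graph is an agent. Gao, Foguen Tchuendom and Caines used the solution of the limit game to construct $\varepsilon$-Nash equilibria in which every agent feeds back only its own state. We determine how far the converse holds, that is, when such equilibria must approach the limit solution. We consider scalar deterministic dynamics on $[0,T]$ with nonzero network coupling, bounded and convergent initial states, and convergent graphs with weights in $[0,1]$ and all weighted degrees of order $N$. Equilibria start from the given initial state and need not be subgame perfect. Let the bound on the feedback gains be $(\kappa+o(1))\log N$. First, the $L^2$ limits of $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$ are exactly the controls that are in LQ-GFG equilibrium during the last $\min\{T,1/\kappa\}$ units of time and are arbitrary before. Memoryless own-state feedback attains all of them. Hence the LQ-GFG solution is the only limit if and only if $\kappa T\le1$. Second, if $\kappa T>1$ and the graphon does not fix the initial state, then some exact Nash equilibria in affine own-state feedback stay away from the LQ-GFG solution.

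## 1. Introduction

Power grids, communication systems and financial markets involve many self-interested agents who interact over large networks. A limit model of such a system can be used to design strategies for the finite system, and also to predict how its equilibria behave. The second use is justified only if those equilibria approach the limit solution.

Mean Field Game theory [14, 18] provides limit models for uniform interactions. For dense non-uniform networks, graphons [19] take the place of the complete graph. This has led to static graphon games [20], Graphon Mean Field Games [3] and their linear quadratic versions [1, 10].

Gao, Foguen Tchuendom and Caines [11] introduced linear quadratic graphon field games, where each node is one agent with deterministic dynamics. Under finite-rank and Riccati solvability assumptions they obtained a unique limit equilibrium. From it they built $\varepsilon$-Nash equilibria of the finite games, consisting of an own-state feedback and a precomputed offset. They listed the convergence of finite equilibria to the limit equilibrium as a problem for future work.

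For mean field games, convergence is known in several settings. Cardaliaguet, Delarue, Lasry and Lions [4] derive it from a regular solution of the master equation. Lacker [17] shows that, under nondegenerate idiosyncratic noise, limits of closed-loop equilibria are weak mean field equilibria. Iseri and Zhang [15] prove convergence of equilibrium values for strategies that are Lipschitz in the empirical measure. Fischer and Silva [9] treat deterministic dynamics and own-state strategies. Their dynamics are uncoupled, so an own-state strategy cannot react to another agent.

It is also known that punishments can destroy convergence. This theme goes back to Green [12] and Sabourian [22]. The closest counterexamples we know are those of Doncel, Gast and Gaujal [6] for finite-state games and of Cardaliaguet and Rainer [5] for ergodic differential games. In both, the agents observe the population or the other players.

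In the current work we show that convergence can fail even when every agent observes only its own state, as in [11]. We locate the critical feedback gain, which is $(\log N)/T$ to leading order, and we describe the whole set of limits on both sides of it. Throughout, the weights lie in $[0,1]$, and the graphs and the bounded initial states converge. The results above the threshold also require coupled dynamics and weighted degrees of order $N$.

- Below the threshold, all $\varepsilon$-Nash equilibria are close to the LQ-GFG solution, with an explicit bound (Theorem 1).
- With gain $\kappa\log N$, the limits are exactly the controls that follow an LQ-GFG equilibrium for the last $\min\{T,1/\kappa\}$ units of time (Theorems 2 and 3).
- Above the threshold, convergence also fails for exact equilibria in affine feedback, provided the graphon does not fix the initial state (Theorem 4).

We are not aware of an earlier sharp threshold or description of this kind, even for complete graphs. Theorem 1 rests on a standard Gronwall estimate, and the main contribution is the matching construction. That construction is related in spirit to the contagious punishments of Kandori [16] and Ellison [7], and to Radner's finite-horizon $\varepsilon$-equilibria [21]. Theorem 4 uses Başar's observation [2] that off-path feedback can change the equilibrium paths of a deterministic game.

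### Notation

The norm of $L^2[0,1]$ is $\|\cdot\|_2$, and $\|\cdot\|_{\rm op}$ is the corresponding operator norm. We write $\mathcal H=L^2([0,T];L^2[0,1])$. For a scalar function of time, $|\cdot|_q$ is the norm of $L^q[0,T]$. Logarithms are natural. Unless stated otherwise, $C$ is a constant that may change from line to line and depends only on the parameters $\alpha,\beta,\eta,r,T,c_0,w$ introduced below.

## 2. Graphons and Graphon Dynamical Systems

A graphon is a symmetric measurable function $\mathbf W:[0,1]^2\to[0,1]$. It acts on $L^2[0,1]$ as the self-adjoint operator
$$[\mathbf W\mathbf v](\gamma)=\int_0^1\mathbf W(\gamma,\gamma')\mathbf v(\gamma')\,d\gamma' .$$
We have $|[\mathbf W\mathbf v](\gamma)|\le\|\mathbf v\|_2$, so the spectrum of $\mathbf W$ lies in $[-1,1]$.

Divide $[0,1]$ into $N$ equal intervals. A symmetric matrix $A_N=[a_{ij}]$ with entries in $[0,1]$ then corresponds to a step graphon $\mathbf A^N$, and a vector $(v^i)_{i\le N}$ to a step function $\mathbf v^N$. On step functions $\mathbf A^N$ acts as $A_N/N$, and $\|\mathbf v^N\|_2^2=\frac1N\sum_i(v^i)^2$.

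For $\mathbf x_0\in L^2[0,1]$ and $\mathbf u\in\mathcal H$, the system
$$\dot{\mathbf x}_t=(\alpha\mathbb I+\eta\mathbf W)\mathbf x_t+\beta\mathbf u_t\tag{1}$$
has a unique solution in $C([0,T];L^2[0,1])$. By variation of constants, the solution depends continuously on $(\mathbf W,\mathbf x_0,\mathbf u)$, where $\mathbf W$ carries the operator norm.

## 3. Linear Quadratic Graphon Field Games with Feedback Strategies

### 3.1 Finite Population and Finite Graph Problems

We use the deterministic model of [11]. Agent $i\in\{1,\dots,N\}$ has the dynamics
$$\dot x^i_t=\alpha x^i_t+\beta u^i_t+\eta z^i_t,\qquad z^i_t\triangleq\frac1N\sum_{j=1}^Na_{ij}x^j_t,\tag{2}$$
and minimizes
$$J^i=\frac12\int_0^T\big[(x^i_t-z^i_t)^2+r(u^i_t)^2\big]dt.\tag{3}$$
Here $\alpha,\eta\in\mathbb R$, $\beta\neq0$ and $r>0$. The quantity $z^i$ is the *local graphon field* of agent $i$. The weights and initial states may depend on $N$.

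**Assumption 1.** For all $N,i,j$, we have $a_{ij}=a_{ji}\in[0,1]$, $a_{ii}=0$ and $|x^i_0|\le c_0$.

**Definition 1.** For $L\ge0$, the class $\mathcal F(L)$ of strategies with *gain* at most $L$ consists of the $N$-tuples of laws $u^i_t=\phi^i(t,x)$, $x\in C([0,T];\mathbb R^N)$, such that $\phi^i(\cdot,x)\in L^2[0,T]$ and
$$|\beta|\,|\phi^i(t,x)-\phi^i(t,\hat x)|\le L\sup_{s\le t}\max\Big\{|x^i_s-\hat x^i_s|,\ \frac1N\sum_{j}|x^j_s-\hat x^j_s|\Big\}.\tag{4}$$
The subclass $\mathcal D(L)$ of *own-state* strategies consists of the tuples of the form $u^i_t=\phi^i(t,x^i_t)$.

Thus $\mathcal F(L)$ allows memory and feedback of the local graphon field, while $\mathcal D(L)$ allows neither. The strategies of [11] lie in $\mathcal D(L)$ with $L$ independent of $N$.

By Picard iteration, the closed-loop system has a unique solution. This remains true when one law is replaced by a control $v\in L^2[0,T]$. The *outcome* of a tuple is the step function $\mathbf u^N\in\mathcal H$ formed by the controls it generates.

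**Definition 2.** A tuple $\phi$ is an *$\varepsilon$-Nash equilibrium* if
$$J^i(\phi^i,\phi^{-i})\le J^i(v,\phi^{-i})+\varepsilon\qquad\text{for all } i\text{ and all }v\in L^2[0,T].$$
It is an *exact Nash equilibrium* if this holds with $\varepsilon=0$.

The other agents keep their feedback laws during a deviation. The deviating agent is subject to no restriction on gain or information.

### 3.2 Solutions to the Limit Problems

**Assumption 2.** There are a graphon $\mathbf A$ and $\mathbf x_0\in L^2[0,1]$ with $\|\mathbf A^N-\mathbf A\|_{\rm op}\to0$ and $\|\mathbf x_0^N-\mathbf x_0\|_2\to0$.

We describe a control by the extent to which it violates the best response condition.

**Definition 3.** Given $(\mathbf W,\mathbf x_0)$ and $\mathbf u\in\mathcal H$, let $\mathbf x$ solve (1) and let
$$-\dot{\mathbf p}_t=\alpha\mathbf p_t+(\mathbb I-\mathbf W)\mathbf x_t,\qquad\mathbf p_T=0.\tag{5}$$
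The *residual* of $\mathbf u$ is $\mathbf g\triangleq r\mathbf u+\beta\mathbf p$.

When the field $\mathbf W\mathbf x$ is held fixed, the cost of agent $\gamma$ is strictly convex in its control, with gradient $\mathbf g(\gamma)$. Hence $\mathbf u$ is an LQ-GFG equilibrium in the sense of [11] exactly when $\mathbf g=0$. Likewise, $\mathbf g=0$ on $[\tau,T]$ exactly when $\mathbf u$ restricts to an LQ-GFG equilibrium on $[\tau,T]$ with initial state $\mathbf x_\tau$.

**Proposition 1** (Appendix 7.1). *For every graphon $\mathbf W$, every $\mathbf x_0\in L^2[0,1]$ and every $\mathbf g\in\mathcal H$, exactly one control $\mathbf u=U(\mathbf W,\mathbf x_0,\mathbf g)$ has residual $\mathbf g$. It is linear in $(\mathbf x_0,\mathbf g)$, and the following hold.*

*(a) $\|\mathbf u\|_{\mathcal H}+\sup_t(\|\mathbf x_t\|_2+\|\mathbf p_t\|_2)\le C(\|\mathbf x_0\|_2+\|\mathbf g\|_{\mathcal H})$.*

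*(b) For every graphon $\mathbf W'$,*
$$\|U(\mathbf W,\mathbf x_0,\mathbf g)-U(\mathbf W',\mathbf x_0,\mathbf g)\|_{\mathcal H}\le C\|\mathbf W-\mathbf W'\|_{\rm op}(\|\mathbf x_0\|_2+\|\mathbf g\|_{\mathcal H}).$$

*(c) For step data $(\mathbf A^N,\mathbf x_0^N,\mathbf g^N)$, the solution consists of step functions, and*
$$|x^i|_\infty+|z^i|_\infty+|p^i|_\infty\le C\max_j\big(|x_0^j|+|g^j|_2\big).$$

In particular the limit game has the unique equilibrium $\mathbf u^*\triangleq U(\mathbf A,\mathbf x_0,0)$. We denote its state by $\mathbf x^*$. The proof is a standard Riccati decoupling (compare [10, 11]) and needs no rank condition.

### 3.3 Convergence Property for Finite Problems

**Theorem 1** (Appendix 7.2). *Under Assumptions 1 and 2 there is a constant $C$ with the following property. If $e^{LT}\le N/C$, then the outcome of every $\varepsilon$-Nash equilibrium in $\mathcal F(L)$ satisfies*
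$$\|\mathbf u^N-\mathbf u^*\|_{\mathcal H}\le C\Big(\sqrt\varepsilon+\frac{e^{LT}}N+\|\mathbf A^N-\mathbf A\|_{\rm op}+\|\mathbf x_0^N-\mathbf x_0\|_2\Big).$$

Thus $\varepsilon_N$-Nash equilibria with gains at most $L_N$ converge to $\mathbf u^*$ whenever $\varepsilon_N\to0$ and $L_NT-\log N\to-\infty$.

## 4. Gains of Order $\log N$

### 4.1 The $\varepsilon$-Nash Property

**Assumption 3.** We have $\eta\ne0$, and there is $w>0$ such that $\frac1N\sum_ja_{ij}^2\ge w$ for all $i$ and all sufficiently large $N$.

Since the weights lie in $[0,1]$, the second condition says that the minimum weighted degree is of order $N$.

Fix $\rho\in(0,1]$. We give each agent a sign $\sigma_j\in\{+1,-1,0\}$ so that
$$\#\{j:\sigma_j\ne0\}\le\rho N,\qquad w_i^\pm\triangleq\frac1N\sum_{j:\,\sigma_j=\pm1}a_{ij}^2\ge\frac{\rho w}8\quad\text{for all }i.\tag{6}$$
Such signs exist for large $N$. To see this, choose them independently, with $+1$ and $-1$ each having probability $\rho/4$. By Hoeffding's inequality [13], an average of $N$ independent $[0,1]$-valued variables deviates from its mean by more than $s$ in a given direction with probability at most $e^{-2Ns^2}$. So (6) fails with probability at most $(2N+1)e^{-N\rho^2w^2/32}$.

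**Strategy 1** (Own-State Enforcement). Let $\tau\in(0,T)$, $B>0$ and $L>1/T$. Choose $g^1,\dots,g^N\in C^2[0,T]$ with
$$g^i=0\ \text{ on }[\tau,T],\qquad|g^i|_\infty+|\dot g^i|_\infty+|\ddot g^i|_\infty\le B.\tag{7}$$
Let $\bar u^j$ and $\bar x^j$ be the controls and states given by $U(\mathbf A^N,\mathbf x_0^N,\mathbf g^N)$. With $T_1\triangleq T-1/L$ and signs satisfying (6), define
$$\beta\phi^j(t,x)=\beta\bar u^j_t+\begin{cases}\sigma_jL\,|x-\bar x^j_t|,&t\le T_1,\\[2pt] \mathbf 1_{\{\sigma_j=+1\}}\,L\,(x-\bar x^j_t),&t>T_1.\end{cases}\tag{8}$$

This tuple lies in $\mathcal D(L)$, and its outcome is $U(\mathbf A^N,\mathbf x_0^N,\mathbf g^N)$. At most $\rho N$ agents use any feedback.

**Theorem 2** (Appendix 7.3). *Under Assumptions 1 and 3 there is $\rho_0>0$ with the following property. For each $\rho\in(0,\rho_0]$ and $B>0$ there are $C$ and $N_0$, depending also on $\rho$ and $B$, such that if*
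$$N\ge N_0\qquad\text{and}\qquad L(T-\tau)\ge\log N,$$
*then Strategy 1 is an $\varepsilon$-Nash equilibrium with $\varepsilon=C(L^{-1}+N^{-2})$.*

**Remark 1.** A deviation enters the dynamics of a neighbour as an input $f$ of size $1/N$. The feedback amplifies it to order one in time about $(\log N)/L$, and it then returns through the deviator's local field.

A single linear amplifier $\dot\psi=L\psi+f$ would not suffice. The deviator could keep it quiet by meeting the one constraint $\int e^{-Lt}f_t\,dt=0$. The pair $\dot\psi^\pm=\pm L|\psi^\pm|+f$ cannot be silenced in this way, because $\psi^+-\psi^-$ grows at exponential rate at least $L$ for every input. The final stage in (8) prevents the two responses from cancelling in the deviator's field.

### 4.2 Limits of $\varepsilon$-Nash Equilibria

Let $L_N\ge0$ be gain bounds with $L_N/\log N\to\kappa\in[0,\infty]$, and put
$$\tau_\kappa\triangleq\max\{0,\ T-1/\kappa\},\qquad\text{so that }\tau_0=0\text{ and }\tau_\infty=T.$$

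**Theorem 3** (Appendix 7.4). *Under Assumptions 1, 2 and 3, the following are equivalent for $\mathbf u\in\mathcal H$.*

*(a) Along a subsequence, $\mathbf u$ is the limit in $\mathcal H$ of outcomes of $\varepsilon_N$-Nash equilibria in $\mathcal F(L_N)$ with $\varepsilon_N\to0$.*

*(b) Along the full sequence, $\mathbf u$ is the limit in $\mathcal H$ of outcomes of $\varepsilon_N$-Nash equilibria in $\mathcal D(L_N)$ with $\varepsilon_N\to0$.*

*(c) The residual of $\mathbf u$ for $(\mathbf A,\mathbf x_0)$ vanishes almost everywhere on $[\tau_\kappa,T]$.*

In other words, one obtains all limits by choosing any control on $[0,\tau_\kappa]$ and continuing with the LQ-GFG equilibrium from the state reached.

| Gain | Set of limits |
|---|---|
| $\kappa\le1/T$ | only $\mathbf u^*$ |
| $1/T<\kappa<\infty$ | arbitrary until $T-1/\kappa$, in LQ-GFG equilibrium afterwards |
| $\kappa=\infty$ | all of $\mathcal H$, including the socially optimal control |

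**Remark 2.** Assumption 3 cannot simply be dropped. If $\eta=0$, own-state laws do not react to deviations, and the proof of Theorem 1 gives convergence in $\mathcal D(L_N)$ for all gains. Similarly, an isolated agent cannot be punished.

### 4.3 Exact Nash Equilibria

The threshold stays the same if one requires exact equilibria and affine laws, as used in [11].

**Theorem 4** (Appendix 7.5). *Let Assumptions 1, 2 and 3 hold, and suppose $\kappa T>1$ and $\mathbf A\mathbf x_0\neq\mathbf x_0$. Then for all large $N$ there is an exact Nash equilibrium of the form*
$$\beta u^i_t=k_tx^i_t+s^i_t,\qquad0\le k_t\le L_N,$$
*such that the outcomes are bounded in $\mathcal H$ and the states satisfy*
$$\liminf_{N\to\infty}\ \sup_{t\le T}\|\mathbf x^N_t-\mathbf x^*_t\|_2>0.$$

**Remark 3.** The condition $\mathbf A\mathbf x_0\ne\mathbf x_0$ holds whenever $\mathbf x_0\ne0$ and $\mathbf A$ is not almost everywhere equal to $1$, since then $\|\mathbf A\|_{\rm op}^2\le\iint\mathbf A^2<1$.

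**Remark 4.** The laws in Theorems 2 and 4 are computed in advance from the finite graph and the initial states. They are destabilizing off the equilibrium path. We do not claim that they are subgame perfect or robust to noise.

## 5. Examples

### 5.1 Example on Multipartite and Sinusoidal Graphs

The simulations in [11] use $\alpha=-0.5$, $\beta=1$, $\eta=0.1$, $r=10$ and $T=4$ on two families of graphs. The first has three equal communities with weight matrix
$$\begin{bmatrix}0.25&0&0.02\\0&0&0.07\\0.02&0.07&0.40\end{bmatrix}.$$
The second takes its weights from $\frac12+\frac12\cos\pi(\gamma-\gamma')$ on a uniform grid. Assumption 3 holds with $w=0.02^2/3$ and $w=1/10$, respectively. With the deterministic initial states $x^i_0=10$, Assumptions 1 and 2 hold as well, and $\mathbf A\mathbf x_0\ne\mathbf x_0$.

For both families the critical gain is $\frac14\log N$. The strategies of [11] have gain below $0.1$. If gain $\log N$ is allowed, then any behaviour on $[0,3]$ occurs in a limit of $\varepsilon_N$-Nash equilibria, and the LQ-GFG equations constrain only $[3,4]$.

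### 5.2 Example on Complete Graphs

Let $a_{ij}=1$ for $i\ne j$, $x_0^i=0$ and $\eta\ne0$. In the LQ-GFG equilibrium all agents stay at rest and pay nothing.

For $v\in\mathbb R$, let every agent apply the control $v$ until time $\tau_\kappa$ and $0$ afterwards. In the limit system all states coincide with the field. Hence $\mathbf p=0$, and the residual vanishes on $(\tau_\kappa,T]$. By Theorem 3, this control is a limit of own-state $\varepsilon_N$-Nash equilibria. Its cost is $rv^2\tau_\kappa/2$ per agent. The set of limiting equilibrium costs therefore jumps from $\{0\}$ for $\kappa T\le1$ to $[0,\infty)$ for $\kappa T>1$.

## 6. Conclusions

For the deterministic games considered here, the LQ-GFG solution predicts the finite equilibria over a final window whose length is $(\log N)/L$ to leading order, and over no longer window. The following problems remain open: (1) the critical gain under privately observed random initial conditions or small disturbances; (2) the full set of limits of exact equilibria above the threshold; (3) the corresponding question for subgame perfect equilibria; (4) extensions of Theorem 2 to signed weights and sparse networks.

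## References

[1] A. Aurell, R. Carmona and M. Laurière. Stochastic graphon games: II. The linear-quadratic case. *Appl. Math. Optim.* 85, 2022.

[2] T. Başar. Informationally nonunique equilibrium solutions in differential games. *SIAM J. Control Optim.* 15, 1977.

[3] P. E. Caines and M. Huang. Graphon mean field games and their equations. *SIAM J. Control Optim.* 59, 2021.

[4] P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games.* Princeton University Press, 2019.

[5] P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785.

[6] J. Doncel, N. Gast and B. Gaujal. Discrete mean field games: existence of equilibria and convergence. arXiv:1909.01209.

[7] G. Ellison. Cooperation in the prisoner's dilemma with anonymous random matching. *Rev. Econ. Stud.* 61, 1994.

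[8] J. B. Conway. *A Course in Functional Analysis.* 2nd ed., Springer, 1990.

[9] M. Fischer and F. J. Silva. On the asymptotic nature of first order mean field games. arXiv:1903.03602.

[10] S. Gao, P. E. Caines and M. Huang. LQG graphon mean field games: analysis via graphon invariant subspaces. arXiv:2004.00679.

[11] S. Gao, R. Foguen Tchuendom and P. E. Caines. Linear quadratic graphon field games. arXiv:2006.03964.

[12] E. J. Green. Noncooperative price taking in large dynamic markets. *J. Econ. Theory* 22, 1980.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[14] M. Huang, R. P. Malhamé and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.

[15] M. Iseri and J. Zhang. Set values for mean field games. arXiv:2107.01661.

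[16] M. Kandori. Social norms and community enforcement. *Rev. Econ. Stud.* 59, 1992.

[17] D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. arXiv:1808.02745.

[18] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[19] L. Lovász. *Large Networks and Graph Limits.* American Mathematical Society, 2012.

[20] F. Parise and A. Ozdaglar. Graphon games: a statistical framework for network games and interventions. *Econometrica* 91, 2023.

[21] R. Radner. Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives. *J. Econ. Theory* 22, 1980.

[22] H. Sabourian. Anonymous repeated games with a large number of players and random outcomes. *J. Econ. Theory* 51, 1990.

## 7. Appendix

### 7.1 Proof of Proposition 1

For $\mathbf h^1,\mathbf h^2\in\mathcal H$ and $b\triangleq\beta^2/r$, consider
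$$\dot{\mathbf x}=(\alpha\mathbb I+\eta\mathbf W)\mathbf x-b\mathbf p+\mathbf h^1,\qquad-\dot{\mathbf p}=\alpha\mathbf p+(\mathbb I-\mathbf W)\mathbf x+\mathbf h^2,\tag{9}$$
with $\mathbf x_0$ given and $\mathbf p_T=0$. A control has residual $\mathbf g$ exactly when $\mathbf u=(\mathbf g-\beta\mathbf p)/r$ and (9) holds with $\mathbf h^1=\beta\mathbf g/r$ and $\mathbf h^2=0$.

For $\lambda\in[-1,1]$, let
$$-\dot\pi_t(\lambda)=(2\alpha+\eta\lambda)\pi_t(\lambda)-b\pi_t(\lambda)^2+1-\lambda,\qquad\pi_T(\lambda)=0.$$
Since $1-\lambda\ge0$, the solution is nonnegative. It is bounded above by the solution of the linear equation with $b=0$. So it exists on $[0,T]$, and $\pi$ and $\dot\pi$ are continuous in $(t,\lambda)$.

Define $\mathbb P_t=\pi_t(\mathbf W)$ by the continuous functional calculus [8], so that $\|\mathbb P_t\|_{\rm op}\le C$. The substitution $\mathbf q=\mathbf p-\mathbb P\mathbf x$ turns (9) into the equivalent triangular system
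$$-\dot{\mathbf q}=(\alpha\mathbb I-b\mathbb P)\mathbf q+\mathbb P\mathbf h^1+\mathbf h^2,\qquad\dot{\mathbf x}=(\alpha\mathbb I+\eta\mathbf W-b\mathbb P)\mathbf x-b\mathbf q+\mathbf h^1,\tag{10}$$
with $\mathbf q_T=0$. Hence (9) has a unique solution. It is linear in the data, and
$$\sup_t(\|\mathbf x_t\|_2+\|\mathbf p_t\|_2)\le C(\|\mathbf x_0\|_2+\|\mathbf h^1\|_{\mathcal H}+\|\mathbf h^2\|_{\mathcal H}).\tag{11}$$
This proves existence, uniqueness and (a).

For (b), let $\mathbf x'$ be the state for $\mathbf W'$. The difference of the two solutions satisfies (9) with zero initial state, $\mathbf h^1=\eta(\mathbf W-\mathbf W')\mathbf x'$ and $\mathbf h^2=-(\mathbf W-\mathbf W')\mathbf x'$. Now apply (11).

For (c), the space of step functions is invariant under $\mathbf A^N$, hence under $\mathbb P_t$ and (10). We have $|z^i_t|\le\|\mathbf x_t\|_2$, which is bounded by (a). Finally, $(x^i,p^i)$ solves the scalar version of (9) with $\mathbf W=0$, $h^1=\beta g^i/r+\eta z^i$ and $h^2=-z^i$. Applying (11) to that system completes the proof. ∎

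### 7.2 Proof of Theorem 1

The following notation is used in all remaining proofs. Given a strategy tuple, $u^i,x^i,z^i,p^i,g^i$ refer to its outcome, with the adjoint and residual taken for $(\mathbf A^N,\mathbf x_0^N)$. We set
$$m^i\triangleq\eta p^i-(x^i-z^i).$$
When agent $i$ deviates to the control $u^i+\delta u$, the changes in its state, local field and cost are $\delta x$, $\delta z$ and $\Delta J$. Thus
$$\dot{\delta x}=\alpha\,\delta x+\beta\,\delta u+\eta\,\delta z,\qquad\delta x_0=0.\tag{12}$$
We measure the size of the deviation by $Q\triangleq\big(|\delta x-\delta z|_2^2+r|\delta u|_2^2\big)^{1/2}$.

*Proof.* Let $\theta=e^{LT}/N\le1$. Apply Lemma 2(b) below with $\tau=0$, square, and average over $i$. Together with Proposition 1(a), this gives
$$\|\mathbf g^N\|_{\mathcal H}\le C\big(\sqrt\varepsilon+\theta\|\mathbf m^N\|_{\mathcal H}\big)\le C\big(\sqrt\varepsilon+\theta+\theta\|\mathbf g^N\|_{\mathcal H}\big).$$
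If $C\theta\le1/2$, then $\|\mathbf g^N\|_{\mathcal H}\le2C(\sqrt\varepsilon+\theta)$. By linearity,
$$\mathbf u^N-\mathbf u^*=U(\mathbf A^N,\mathbf x_0^N-\mathbf x_0,\mathbf g^N)+\big[U(\mathbf A^N,\mathbf x_0,0)-U(\mathbf A,\mathbf x_0,0)\big].$$
The result follows from Proposition 1(a) and (b). ∎

#### Lemmas for Theorem 1

**Lemma 1.** *Every deviation satisfies*
$$\Delta J=\int_0^T(g^i\,\delta u+m^i\,\delta z)\,dt+\frac12Q^2,\tag{13}$$
$$|\delta x|_\infty+|\delta z|_2\le CQ.\tag{14}$$

*Proof.* Expanding (3) gives
$$\Delta J=\int_0^T\big[(x^i-z^i)(\delta x-\delta z)+ru^i\delta u\big]dt+\frac12Q^2.$$
The product $p^i\delta x$ vanishes at $0$ and at $T$. Integrating its derivative, using (5) and (12), gives
$$\int_0^T(x^i-z^i)\,\delta x\,dt=\int_0^T p^i(\beta\,\delta u+\eta\,\delta z)\,dt.$$
This proves (13). For (14), rewrite (12) as $\dot{\delta x}=(\alpha+\eta)\delta x+\beta\,\delta u-\eta(\delta x-\delta z)$. Then $|\delta x|_\infty\le CQ$, and $|\delta z|_2\le|\delta x|_2+Q$. ∎

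**Lemma 2.** *Let Assumption 1 hold, and let $\phi\in\mathcal F(L)$, $\tau\in[0,T)$ and $\theta=e^{L(T-\tau)}/N$.*

*(a) If $\delta u=0$ almost everywhere on $[0,\tau]$, then $|\delta z_t|\le C\theta\sup_{s\le t}|\delta x_s|$ for all $t$.*

*(b) If $\theta\le1$ and $\phi$ is an $\varepsilon$-Nash equilibrium, then $|g^i\mathbf 1_{[\tau,T]}|_2\le C(\sqrt\varepsilon+\theta|m^i|_2)$ for all $i$.*

*Proof.* (a) Let $\delta x^j$ be the change in the state of agent $j\ne i$. Put
$$X_t=\sup_{s\le t}|\delta x_s|,\qquad Y_t=\sup_{s\le t}\max_{j\ne i}|\delta x^j_s|.$$
By uniqueness, both vanish up to time $\tau$. By (2) and (4),
$$Y_t\le(L+|\alpha|+|\eta|)\int_\tau^t(Y_s+X_s/N)\,ds.$$
Since $X$ is nondecreasing, Gronwall's inequality gives $Y_t\le C\theta X_t$. Since $a_{ii}=0$, we have $|\delta z_t|\le Y_t$.

(b) Let $G=|g^i\mathbf 1_{[\tau,T]}|_2$, and take $\delta u=-\nu g^i\mathbf 1_{[\tau,T]}$ with $\nu>0$. By (a), (12) and Gronwall's inequality, $|\delta x|_\infty\le C\nu G$ and $|\delta z|_\infty\le C\theta\nu G$. Then (13) yields
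$$-\varepsilon\le-\nu G^2+C\nu\theta G|m^i|_2+C\nu^2G^2.$$
Taking $\nu=1/(2C)$ proves the claim. ∎

### 7.3 Proof of Theorem 2

*Proof.* Fix an agent $i$ and an arbitrary deviation. In this proof $C$ may also depend on $\rho$ and $B$. We will establish
$$\Big|\int_0^T(g^i\,\delta u+m^i\,\delta z)\,dt\Big|\le C\big(L^{-1/2}+N^{-1}\big)Q.\tag{15}$$
Inserting (15) in (13) and minimizing over $Q$ gives $\Delta J\ge-C(L^{-1}+N^{-2})$, which is the theorem.

Since $L\ge(\log N)/T$, any lower bound on $L$ can be met by increasing $N_0$. Also $\tau\le T_1$ once $\log N\ge1$.

Let $\hat x^j$ be the states under the deviation. Define
$$\xi^j_t=e^{-\alpha t}(\hat x^j_t-\bar x^j_t),\qquad\zeta^j=\frac1N\sum_{k\ne i}a_{jk}\xi^k,\qquad f=\frac\eta N\xi^i,\qquad F_t=\int_0^tf_s\,ds.$$
Then $\zeta^i_t=e^{-\alpha t}\delta z_t$. By (14),
$$f^*\triangleq|f|_\infty+|F|_\infty\le CQ/N,\qquad|\zeta^i|_2\le CQ.\tag{16}$$
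For $j\ne i$ we have $\xi^j_0=0$ and
$$\dot\xi^j=\begin{cases}\sigma_jL|\xi^j|+a_{ij}f+\eta\zeta^j,&t\le T_1,\\[2pt] \mathbf 1_{\{\sigma_j=+1\}}L\xi^j+a_{ij}f+\eta\zeta^j,&t>T_1.\end{cases}\tag{17}$$

On $[0,T_1]$, let $\psi^\sigma$, $D^\pm$, $D$ and $\tilde D$ be the functions that Lemma 3 below associates with $f$. Because $a_{ij}\ge0$, the solution of (17) without the term $\eta\zeta^j$ would be $a_{ij}\psi^{\sigma_j}$. We first show that this term has little effect.

#### 1) Estimate for the interaction among the other agents

For $j\neq i$ and $t\le T_1$, put
$$R^j=\xi^j-a_{ij}\psi^{\sigma_j},\qquad\bar R=\frac1N\sum_{j\ne i}|R^j|.$$
Then
$$\dot R^j=\sigma_jL\big(|\xi^j|-|a_{ij}\psi^{\sigma_j}|\big)+\eta\zeta^j=L\vartheta^jR^j+\eta\zeta^j$$
for a measurable function $\vartheta^j$ with $|\vartheta^j|\le|\sigma_j|$. Therefore
$$e^{-Lt}R^j_t=\eta\int_0^t\Lambda^j(t,s)\,e^{-Ls}\zeta^j_s\,ds,\qquad\Lambda^j(t,s)\triangleq\exp\Big(-L\int_s^t(1-\vartheta^j)\Big).\tag{18}$$
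The weight $\Lambda^j(t,\cdot)$ is nondecreasing with values in $(0,1]$. Its integral over $[0,t]$ is at most $T$, and at most $1/L$ when $\sigma_j=0$.

Substitute $\xi^k=a_{ik}\psi^{\sigma_k}+R^k$ in $\zeta^j$. We have $\psi^0=F$ and $|\psi^{\pm}-F|\le D$, so (6) gives
$$\zeta^j=d_jF+\omega^j,\qquad d_j=\frac1N\sum_{k\ne i}a_{jk}a_{ik}\in[0,1],\qquad|\omega^j|\le\rho D+\bar R.$$
Integration by parts, the monotonicity of $\Lambda^j$, and Lemma 3(a) and (c) give
$$\Big|\int_0^t\Lambda^j(t,s)e^{-Ls}F_s\,ds\Big|\le2\sup_{t'\le t}\Big|\int_0^{t'}e^{-Ls}F_s\,ds\Big|\le\frac{2\tilde D_t}L.$$

Let $S_t=\sup_{s\le t}e^{-Ls}\bar R_s$. Take absolute values in (18) and average over $j$. Since $\tilde D$ and $S$ are nondecreasing,
$$S_t\le|\eta|\Big[\frac{2\tilde D_t}L+\Big(\rho T+\frac1L\Big)(\rho\tilde D_t+S_t)\Big].$$
We require $\rho_0\le1$, $|\eta|T\rho_0\le1/4$ and $L\ge\max\{1,12|\eta|\}$. The coefficient of $S_t$ on the right is then at most $1/2$, and we obtain
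$$\bar R_t\le\chi D_t,\qquad\chi\triangleq2|\eta|\Big(\rho^2T+\frac3L\Big)\le1.\tag{19}$$
In particular,
$$\frac1N\sum_{j\ne i}|\xi^j_t|\le f^*+2D_t\qquad\text{for }t\le T_1.\tag{20}$$

#### 2) Estimate for $D_{T_1}$

In this step $C_\eta$ denotes constants that depend only on $\eta$. The interval $[T_1,T]$ has length $1/L$. On it, (17), (20) and Gronwall's inequality give
$$\frac1N\sum_{j\ne i}|\xi^j_t|\le C_\eta(D_{T_1}+f^*).$$
The same bound holds for every $|\zeta^j_t|$. By variation of constants in (17), for $j\neq i$,
$$\Big|\xi^j_t-\exp\big(\mathbf 1_{\{\sigma_j=+1\}}L(t-T_1)\big)\,\xi^j_{T_1}\Big|\le\frac{C_\eta}L(D_{T_1}+f^*).$$
At time $T_1$ we have
$$\xi^j=a_{ij}\big(F+\mathbf 1_{\{\sigma_j=+1\}}D^+-\mathbf 1_{\{\sigma_j=-1\}}D^-\big)+R^j.$$
Multiply by $a_{ij}/N$, sum over $j\neq i$, and use (19). For $t\in[T_1,T]$ this gives
$$\Big|\zeta^i_t-\big(w_i^+D^+_{T_1}e^{L(t-T_1)}-w_i^-D^-_{T_1}\big)\Big|\le C_\eta\Big[\Big(\chi+\frac1L\Big)D_{T_1}+f^*\Big].$$

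The functions $e^s$ and $1$ are linearly independent. So there is an absolute constant $c_*>0$ with $\int_0^1|ye^s-y'|\,ds\ge c_*(|y|+|y'|)$ for all real $y,y'$. By (6),
$$L\int_{T_1}^T|\zeta^i_t|\,dt\ge\Big[\frac{c_*\rho w}8-C_\eta\Big(\chi+\frac1L\Big)\Big]D_{T_1}-C_\eta f^*.$$
The first term in the bracket is of order $\rho$, while $\chi$ is of order $\rho^2+1/L$. We fix $\rho_0$ so that also $2C_\eta|\eta|T\rho_0\le c_*w/32$. We then take $L$ so large that $C_\eta(6|\eta|+1)/L\le c_*\rho w/32$. The bracket is now at least $c_*\rho w/16$. By the Cauchy–Schwarz inequality and (16),
$$D_{T_1}\le C\big(\sqrt L\,|\zeta^i|_2+f^*\big)\le C\sqrt L\,Q.\tag{21}$$

#### 3) Estimate for $\int m^i\,\delta z$

Lemma 3(a) gives $\int_0^{T_1}D_t\,dt\le D_{T_1}/L$. Use (20) on $[0,T_1]$ and the Cauchy–Schwarz inequality on $[T_1,T]$. With (16) and (21), we get
$$|\delta z|_1\le C\Big(f^*+\frac{D_{T_1}}L+\frac{|\zeta^i|_2}{\sqrt L}\Big)\le C\big(N^{-1}+L^{-1/2}\big)Q.\tag{22}$$
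By Proposition 1(c), $|m^i|_\infty\le C$. So $\int m^i\,\delta z$ satisfies the bound in (15).

#### 4) Estimate for $\int g^i\,\delta u$

By (12),
$$\beta\,\delta u_t=e^{\alpha t}\dot\xi^i_t-\eta\,\delta z_t=\frac N\eta e^{\alpha t}\ddot F_t-\eta\,\delta z_t.$$
Put $h_t=e^{\alpha t}g^i_t$. By (7), $h_\tau=\dot h_\tau=0$, and we also have $F_0=\dot F_0=0$. Two integrations by parts give
$$\beta\int_0^Tg^i\,\delta u\,dt=\frac N\eta\int_0^\tau\ddot h\,F\,dt-\eta\int_0^\tau g^i\,\delta z\,dt.$$
The last term is controlled by (22). For the first term, $|\ddot h|_\infty\le C$, and Lemma 3(a) and (b) with (21) give
$$N\int_0^\tau|F_t|\,dt\le\frac{2N}LD_\tau\le\frac{2N}Le^{-L(T_1-\tau)}D_{T_1}\le C\,Ne^{-L(T-\tau)}\,L^{-1/2}Q.$$
By hypothesis $Ne^{-L(T-\tau)}\le1$. This proves (15). ∎

#### Lemma for Theorem 2

**Lemma 3.** *Let $L>0$, let $f$ be continuous, and let $F_t=\int_0^tf$. For $\sigma\in\{+1,-1,0\}$, let $\psi^\sigma$ solve*
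$$\dot\psi^\sigma=\sigma L|\psi^\sigma|+f,\qquad\psi^\sigma_0=0.$$
*Write $\psi^\pm=\psi^{\pm1}$, and put $D^+=\psi^+-F$, $D^-=F-\psi^-$, $D=D^++D^-$ and $\tilde D_t=e^{-Lt}D_t$. Then:*

*(a) $D^\pm\ge0$, $\tilde D$ is nondecreasing, and $L\int_0^tD_s\,ds\le D_t$;*

*(b) $L\int_0^t|F_s|\,ds\le2D_t$;*

*(c) $L\big|\int_0^te^{-Ls}F_s\,ds\big|\le\tilde D_t$.*

*Proof.* (a) We have $D^\pm_t=L\int_0^t|\psi^\pm_s|\,ds\ge0$, and
$$\dot D=L(|\psi^+|+|\psi^-|)\ge L(\psi^+-\psi^-)=LD.$$
Both remaining claims follow from this inequality.

(b) Integrate $|F|\le|\psi^+|+D$ and use (a).

(c) We have $\dot D^+=L|F+D^+|\ge LD^++LF$ and $\dot D^-=L|F-D^-|\ge LD^--LF$. Hence $e^{-Lt}D^\pm_t\ge\pm L\int_0^te^{-Ls}F_s\,ds$, and $D^\pm\le D$. ∎

### 7.4 Proof of Theorem 3

Since $\mathcal D(L_N)\subset\mathcal F(L_N)$, (b) implies (a).

*(a) implies (c).* There is nothing to prove if $\kappa=\infty$. Otherwise fix $\tau\in(\tau_\kappa,T)$. Then $\kappa(T-\tau)<1$, so $\theta_N=e^{L_N(T-\tau)}/N\to0$. Let $\mathbf g$ be the residual of $\mathbf u$. By continuous dependence in (1) and (5), along the subsequence $\mathbf g^N\to\mathbf g$ in $\mathcal H$ and $\mathbf m^N$ is bounded. Lemma 2(b) gives
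$$\|\mathbf g^N\mathbf 1_{[\tau,T]}\|_{\mathcal H}\le C\big(\sqrt{\varepsilon_N}+\theta_N\|\mathbf m^N\|_{\mathcal H}\big)\to0.$$
So $\mathbf g=0$ on $[\tau,T]$. Now let $\tau$ decrease to $\tau_\kappa$.

*(c) implies (b) when $\tau_\kappa=0$.* Here $\mathbf u=\mathbf u^*$. Take the open-loop controls $U(\mathbf A^N,\mathbf x_0^N,0)$. They lie in $\mathcal D(0)$ and converge to $\mathbf u^*$ by Proposition 1. By Lemma 2(a) and (14), every deviation has $|\delta z|_\infty\le CQ/N$. Since $g^i=0$ and $|m^i|_\infty\le C$, (13) gives
$$\Delta J\ge-CQ/N+Q^2/2\ge-C/N^2.$$

*(c) implies (b) when $\tau_\kappa>0$.* The residual $\mathbf g$ is a limit in $\mathcal H$ of functions $\mathbf g_n$, each a finite sum of products $h(t)\mathbf v(\gamma)$ with $h\in C_c^\infty(0,\tau_\kappa)$ and $\mathbf v\in C[0,1]$.

Fix $n$. The functions $g^i_t=\mathbf g_n(t,i/N)$ satisfy (7) for some $\tau<\tau_\kappa$ and some $B$, both independent of $N$. Since $\kappa(T-\tau)>1$, we have $L_N(T-\tau)\ge\log N$ for large $N$. By Theorem 2, Strategy 1 with $L=L_N$ and $\rho=\rho_0$ has Nash error tending to zero. By Proposition 1, its outcome tends to $U(\mathbf A,\mathbf x_0,\mathbf g_n)$.

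Choose $N_1<N_2<\cdots$ so that, for $N\ge N_n$, both the Nash error and the distance to $U(\mathbf A,\mathbf x_0,\mathbf g_n)$ are at most $1/n$. Use the $n$th construction for $N_n\le N<N_{n+1}$. Since $U(\mathbf A,\mathbf x_0,\mathbf g_n)\to\mathbf u$, this proves (b). ∎

### 7.5 Proof of Theorem 4

#### 1) Choice of the gain

Let $a_i=(a_{ij})_{j\ne i}$, and let $M_i$ be the matrix $A_N/N$ with row and column $i$ removed. Define
$$h_i(t)=\frac{e^{\alpha t}}N\,a_i^\top e^{\eta tM_i}a_i.$$
The matrix $M_i$ is symmetric with spectrum in $[-1,1]$. By Assumption 3, $c_1\le h_i\le C_1$ on $[0,T]$, where $C_1=e^{(|\alpha|+|\eta|)T}$ and $c_1=w/C_1$.

Let $\mathbf p^*$ be the adjoint of the limit equilibrium, and put
$$\mathbf m^*=\eta\mathbf p^*-(\mathbb I-\mathbf A)\mathbf x^*,\qquad\mathbf v=\mathbf m^*_T=-(\mathbb I-\mathbf A)\mathbf x^*_T.$$
By (10),
$$\mathbf x^*_T=\exp\Big(\int_0^T(\alpha\mathbb I+\eta\mathbf A-b\mathbb P_t)\,dt\Big)\mathbf x_0.$$
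This exponential is invertible and commutes with $\mathbf A$. Since $\mathbf A\mathbf x_0\ne\mathbf x_0$, we have $\mathbf v\ne0$.

Since $\kappa T>1$ and $\mathbf m^*$ is continuous, we can choose $0<t_1<t_2<T$ with
$$\kappa(t_2-t_1)>1,\qquad C_1\|\mathbf m^*_t-\mathbf v\|_2\le\tfrac12c_1\|\mathbf v\|_2\quad\text{for }t\in[t_2,T].\tag{23}$$
For a small constant $\theta>0$ to be fixed below, set
$$k_t=\bar k_N\mathbf 1_{[t_1,t_2]}(t),\qquad\bar k_N=\frac{\log(\theta N)}{t_2-t_1}.$$
Then $\bar k_N\to\infty$, and $0\le k_t\le L_N$ for large $N$.

#### 2) Construction of the equilibrium

For a step residual $\mathbf g^N$, let $\bar u^j,\bar x^j$ be given by $U(\mathbf A^N,\mathbf x_0^N,\mathbf g^N)$. Consider the affine laws
$$\beta\phi^j(t,x)=\beta\bar u^j_t+k_t(x-\bar x^j_t).$$
If agent $i$ deviates, the vector $y$ of changes in the other states solves
$$\dot y=\big((\alpha+k_t)I+\eta M_i\big)y+\frac\eta Na_i\,\delta x,\qquad y_0=0.$$
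Therefore $\delta z=a_i^\top y/N=K_i\,\delta x$, where
$$(K_i\,\delta x)_t=\frac\eta N\int_0^t\exp\Big(\int_s^tk\Big)h_i(t-s)\,\delta x_s\,ds.\tag{24}$$
The kernel of $K_i$ is bounded by $|\eta|C_1\theta$.

Let $(\mathbb Sv)_t=\int_0^te^{\alpha(t-s)}v_s\,ds$. By (12), $\delta x=\mathbb S(\beta\,\delta u+\eta\,\delta z)$. For small $\theta$ it follows that
$$\delta z=V_i\,\mathbb S\,\delta u,\qquad V_i\triangleq\beta(I-\eta K_i\mathbb S)^{-1}K_i.$$
The operator $V_i$ has norm at most $C\theta$ on $L^2[0,T]$ and does not depend on $\mathbf g^N$. Suppose that
$$g^i=-\mathbb S^*V_i^*m^i\qquad\text{for all }i.\tag{25}$$
Then the integral in (13) vanishes for every deviation, so the tuple is an exact Nash equilibrium.

By Proposition 1, $\mathbf m^N$ is an affine function of $\mathbf g^N$. Its Lipschitz constant and its norm at $\mathbf g^N=0$ are at most $C$. We can therefore fix $\theta$, independently of $N$, so that the right side of (25) is a contraction with constant $1/2$ on the step functions in $\mathcal H$. Its fixed point gives the required equilibrium.

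The functions $\mathbf g^N$ and $\mathbf u^N$ are bounded in $\mathcal H$ uniformly in $N$. Since $\mathbb S^*$ maps $L^2[0,T]$ boundedly into $H^1[0,T]$, (25) and (5) show that $\dot{\mathbf u}^N$ is bounded in $\mathcal H$ as well. Moreover $\mathbf u^N_T=0$.

#### 3) Failure of convergence

Suppose that $\sup_t\|\mathbf x^N_t-\mathbf x^*_t\|_2\to0$ along a subsequence. Put $\mathbf d=\mathbf u^N-\mathbf u^*$ and $\mathbf y_t=\int_0^t\mathbf d_s\,ds$. By (1) and Assumption 2, $\sup_t\|\mathbf y_t\|_2\to0$. Since $\mathbf d_T=0$,
$$\|\mathbf d\|_{\mathcal H}^2=-\int_0^T\langle\mathbf y_t,\dot{\mathbf d}_t\rangle\,dt\to0.$$
Hence $\mathbf g^N\to0$ in $\mathcal H$ and $\sup_t\|\mathbf m^N_t-\mathbf m^*_t\|_2\to0$.

Fix a smooth $\psi\ge0$ with support in $(0,t_1)$ and integral one. Agent $i$ obtains $\delta x=\psi$ by the deviation
$$\delta u^i=(\dot\psi-\alpha\psi-\eta K_i\psi)/\beta,$$
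which is bounded uniformly in $i$ and $N$. By (25), $\int m^iK_i\psi=-\int g^i\,\delta u^i$. Multiplying by $m^i_T/\eta$ and averaging over $i$ gives
$$I_N\triangleq\frac1N\sum_im^i_T\int_0^Tm^i_t\,\frac{(K_i\psi)_t}\eta\,dt\longrightarrow0.\tag{26}$$

On the other hand, (24) gives
$$\int_0^{t_2}\max_i|(K_i\psi)_t|\,dt\le C\Big(\frac1N+\frac\theta{\bar k_N}\Big)\to0,$$
and $c_1\theta\le(K_i\psi)_t/\eta\le C_1\theta$ for $t\ge t_2$. Writing $m^i_t=m^i_T+(m^i_t-m^i_T)$, we obtain
$$I_N\ge\theta\int_{t_2}^T\Big(c_1\|\mathbf m^N_T\|_2^2-C_1\|\mathbf m^N_T\|_2\,\|\mathbf m^N_t-\mathbf m^N_T\|_2\Big)dt-o(1).$$
By (23), $\liminf I_N\ge\frac12\theta c_1(T-t_2)\|\mathbf v\|_2^2>0$. This contradicts (26), so no subsequence of the states converges to $\mathbf x^*$. ∎
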